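# How to bound the errors of the truncated Perceptron: a proof that tracks a single distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated Perceptron keeps the weights of a Harmonic Grammar (HG) non-negative by skipping any demotion that would take a weight below zero. Magri (2015) bounds its number of errors, from zero initial weights, on HG-consistent data with bounded integer violation differences. This paper proves the same bound under the same assumptions in a few lines, by showing that every error brings the learner closer to one fixed weight vector. The proof uses neither a simulation nor the Perceptron convergence theorem, and it covers a non-binary case that the earlier argument misses.

## 1 Introduction

An error-driven learner holds one grammar at a time and revises it whenever it gets a piece of data wrong. The learner *converges* if it can be forced into only finitely many revisions. In Harmonic Grammar (HG; Smolensky and Legendre 2006), a grammar is a vector of constraint weights, and the usual revision is the Perceptron update (Boersma and Pater 2016). Its convergence on consistent data is classical (Block 1962; Novikoff 1962). Section 2 recalls this background.

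HG weights must be non-negative, however, and the Perceptron ignores this requirement. Magri (2015) therefore studies a *truncated* rule, which leaves a weight untouched whenever its update would make it negative. His main result (his Theorem 2) bounds the number of errors made with this rule. His proof simulates the truncated learner by an ordinary Perceptron that receives additional "dummy" data. It then checks the consistency and the radius of the enlarged training set and invokes the Perceptron convergence theorem. I know of no other proof of the bound for this rule.

Sign constraints on the Perceptron have also been studied in the neural network literature (Amit, Wong, and Campbell 1989; Legenstein, Naeger, and Maass 2005). When an offending weight is *reset to zero*, a short analysis is well known: the reset is a projection, and so it moves the weights no further from any non-negative vector (see Zinkevich 2003 for the general technique). Magri's rule lacks this property once constraints can assign multiple violations.

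Section 3 obtains Magri's theorem directly. The starting point is an old proof for the ordinary Perceptron, which tracks the distance to a suitably scaled consistent weight vector. The contribution here is to observe that this vector can be placed above every weight that truncation can affect, at no cost to the bound. Truncation then only shortens the distance. One chain of inequalities thus replaces the whole reduction, and it also handles runs that the dummy data cannot reproduce. The complete proof is in Appendix A.2. Section 4 applies the same reasoning to the stochastic learner with bounded perturbations and to training sequences with finitely many corrupted data.

## 2 The Perceptron HG learner

This section fixes the notation and recalls the classical idea on which the proof builds.

### 2.1 Data and algorithm

Fix constraints $C_1,\dots,C_n$. A piece of data consists of an underlying form $x$, a winner $y$, and a loser $z$. The learner uses only the *violation differences* $a_k=C_k(x,z)-C_k(x,y)$, so the piece of data can be identified with the integer vector $\mathbf a=(a_1,\dots,a_n)$. The *training set* $A$ is a non-empty set of such vectors. It is finite exactly when the violation differences are bounded.

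A weight vector $\boldsymbol\theta$ is *consistent* with $\mathbf a$ if $\langle\boldsymbol\theta,\mathbf a\rangle=\sum_k\theta_ka_k>0$. The set $A$ is *HG-consistent* if a single vector of non-negative weights is consistent with all its members. The learner starts from $\boldsymbol\theta=\mathbf 0$ and repeats the steps in (1).

(1)
- a. Receive an arbitrary $\mathbf a\in A$.
- b. Test whether $\langle\boldsymbol\theta,\mathbf a\rangle>0$.
- c. If the test fails, count one *error* and replace $\boldsymbol\theta$ with an updated vector $\boldsymbol\theta'$.

The original Perceptron uses the update (2).

$$\boldsymbol\theta'=\boldsymbol\theta+\mathbf a \tag{2}$$

### 2.2 Convergence

The *radius* $\rho$ of a training set is the length of its longest vector. Its *margin* is the largest $\mu$ such that some unit vector has scalar product at least $\mu$ with every member of the set (see Appendix A.1). If $\mu>0$, the original Perceptron makes at most $(\rho/\mu)^2$ errors.

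One proof stretches that unit vector by the factor $\rho^2/\mu$, obtaining a *target* $\mathbf w$. It then checks that each error lowers $\|\boldsymbol\theta-\mathbf w\|^2$ by at least $\rho^2$. This argument goes back to Ridgway (1962), as presented by Block and Levin (1970). See Duda, Hart, and Stork (2001, §5.5.2) for a textbook version and Bauschke and Tung (2026) for the attribution and a recent generalization. The choice of distance and the scaling used below both come from this argument.

## 3 The truncated Perceptron HG learner

This section explains why truncation obstructs the familiar analyses and why the distance to the target is unharmed.

### 3.1 The truncated reweighing rule

Magri's rule replaces (2) with (3). In the second case of (3), say that the $k$th weight is *blocked*.

$$\theta'_k=\begin{cases}\theta_k+a_k&\text{if }\theta_k+a_k\ge 0\\ \theta_k&\text{otherwise}\end{cases} \tag{3}$$

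The weights therefore remain non-negative. Magri also mentions the *reset variant*, which sets a blocked weight to zero. The three theorems below hold for both rules, with the same proofs.

### 3.2 The idea on a concrete example

Take two constraints and the training set consisting of $\mathbf a'=(2,1)$ and $\mathbf a''=(-3,1)$. This set is consistent with the weights $(1,4)$, and $\rho^2=10$. Feeding $\mathbf a'$ once and then $\mathbf a''$ repeatedly produces the run (4).

$$(0,0)\xrightarrow{\mathbf a'}(2,1)\xrightarrow{\mathbf a''}(2,2)\xrightarrow{\mathbf a''}\cdots\xrightarrow{\mathbf a''}(2,6)\xrightarrow{\mathbf a''}(2,7) \tag{4}$$

At the second update, the first weight is blocked at $2$, whereas the original Perceptron would move to $(-1,2)$. Magri's simulation would now restore the first weight by feeding the dummy vector $(1,0)$. But that vector triggers an update only while the first weight is at most zero, so the restoration stalls at $(1,2)$. In fact, no sequence of training and dummy data leads the original Perceptron to $(2,2)$ (see Appendix A.5). The simulation is sound for binary constraints and for the reset variant, but it does not cover rule (3) in general.

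The Block–Novikoff proof does not carry over unchanged either. It requires $\|\boldsymbol\theta\|^2$ to grow by at most $\rho^2=10$ per error, and the last update in (4) raises it from $40$ to $53$.

Now consider the target $\mathbf w=(10,40)$, a multiple of $(1,4)$. The blocked weight $2$ is closer to the target value $10$ than the untruncated weight $-1$ is. Measured by the distance to $\mathbf w$, the truncated update is better than the original one.

### 3.3 Convergence of the truncated rule

The last observation is general. A weight is blocked only if it is smaller than the demotion it faces, so blocked weights are small. If every target weight is at least as large as any possible demotion, the three values are always ordered as in (5).

$$\text{untruncated weight}\;<\;\text{blocked weight}\;<\;\text{target weight} \tag{5}$$

Following Magri, call the $n$ standard basis vectors the *dummy data*. When they are included in the margin, the scaling of Subsection 2.2 makes every target weight at least $\rho^2$, which suffices for (5). This is their only role here, since they are never fed to any learner. Appendix A.2 turns these remarks into a proof of Magri's main theorem.

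**Theorem 1** (Magri 2015, Theorem 2). *Suppose the training set is HG-consistent and has bounded integer violation differences. Then the learner (1) with the truncated rule (3), started from zero weights, converges. On any training sequence, its number of errors is at most*

$$\left(\frac{\text{radius of the training data}}{\text{margin of the training and dummy data}}\right)^2. \tag{6}$$

## 4 Extension to stochastic learning and to noisy data

The ordering (5) does not depend on why an update was triggered. Magri's two extensions therefore require only a different scaling of the target.

### 4.1 Stochastic learning

The *stochastic* learner performs the test (1b) on perturbed weights $\boldsymbol\theta+\boldsymbol\epsilon$, with $\boldsymbol\epsilon$ drawn afresh at each iteration. Updates still apply to $\boldsymbol\theta$. Boersma and Pater (2016) analyze this learner with the original rule. The bound for the truncated rule is proved in Appendix A.3.

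**Theorem 2** (Magri 2015, Theorem 4). *Keep the assumptions of Theorem 1, and suppose that all perturbations satisfy $|\epsilon_k|\le\Delta$. The number of errors of the stochastic learner with the truncated rule is at most*

$$\frac{(\text{radius of the training data})^2+2n\Delta\,(\text{largest absolute violation difference})}{(\text{margin of the training and dummy data})^2}. \tag{7}$$

### 4.2 Noisy data

Suppose next that finitely many arbitrary integer vectors, the *corrupted* data, are inserted into a sequence of *pristine* data drawn from $A$. Freund and Schapire (1999) give the classical bound for the original Perceptron on such a sequence. Appendix A.4 defines the noise term in (8) and proves the counterpart for the truncated rule.

**Theorem 3** (cf. Magri 2015, Theorem 6). *Suppose the pristine data satisfy the assumptions of Theorem 1 and corrupted data occur only finitely many times. The number of errors of the deterministic learner with the truncated rule, started from zero weights, is at most*

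$$\left(\frac{\text{radius of the pristine and corrupted data}+\text{noise term}}{\text{margin of the pristine and dummy data}}\right)^2. \tag{8}$$

## 5 Conclusions

Truncation affects only small weights, and it leaves them higher than the original update would. It therefore helps the learner approach any target whose weights are all large enough. The margin in Magri's bound supplies such a target. His theorem then follows from the classical distance computation and one extra chain of inequalities, for binary and non-binary constraints alike.

## A Appendices

### A.1 Radius and margin

Let $E=\{\mathbf e_1,\dots,\mathbf e_n\}$ be the standard basis of $\mathbb R^n$ and let $\|\cdot\|$ be the Euclidean norm. For a finite non-empty set $S\subset\mathbb R^n$, define

$$\rho(S)=\max_{\mathbf s\in S}\|\mathbf s\|,\qquad \mu(S)=\max_{\|\mathbf u\|=1}\ \min_{\mathbf s\in S}\ \langle\mathbf u,\mathbf s\rangle. \tag{9}$$

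Below, $\rho=\rho(A)$ and $\mu=\mu(A\cup E)$, and $\mathbf u$ is a unit vector attaining $\mu$. Thus $\langle\mathbf u,\mathbf a\rangle\ge\mu$ for all $\mathbf a\in A$, and $u_k=\langle\mathbf u,\mathbf e_k\rangle\ge\mu$ for all $k$.

### A.2 Proof of the convergence Theorem 1

**Theorem 1.** *Let $A\subset\mathbb Z^n$ be finite, non-empty, and HG-consistent. Then $\mu>0$, and the learner (1) with rule (3), started from $\mathbf 0$, makes at most $\rho^2/\mu^2$ errors on any sequence from $A$.*

*Proof.* Take non-negative weights consistent with $A$ and raise them all slightly. The finitely many strict consistency inequalities survive and all weights become positive, so $\mu>0$.

Put $\mathbf w=(\rho^2/\mu)\,\mathbf u$. For every $\mathbf a\in A$ and every $k$,

$$\langle\mathbf w,\mathbf a\rangle\ge\rho^2\qquad\text{and}\qquad w_k\ge\rho^2\ge a_k^2\ge|a_k|, \tag{10}$$

where the last step holds because $a_k$ is an integer.

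Consider an update from $\boldsymbol\theta$ to $\boldsymbol\theta'$ triggered by $\mathbf a$. The vectors $\boldsymbol\theta'$ and $\boldsymbol\theta+\mathbf a$ differ only in the blocked coordinates. In each of those,

$$\theta_k+a_k\;<\;0\;\le\;\theta'_k\;\le\;\theta_k\;<\;-a_k\;\le\;w_k, \tag{11}$$

so $\theta'_k$ is closer to $w_k$ than $\theta_k+a_k$ is. Hence

$$\|\boldsymbol\theta'-\mathbf w\|^2\le\|\boldsymbol\theta+\mathbf a-\mathbf w\|^2=\|\boldsymbol\theta-\mathbf w\|^2+2\langle\boldsymbol\theta,\mathbf a\rangle-2\langle\mathbf w,\mathbf a\rangle+\|\mathbf a\|^2. \tag{12}$$

Here $\langle\boldsymbol\theta,\mathbf a\rangle\le0$ because an error occurred, while $\langle\mathbf w,\mathbf a\rangle\ge\rho^2\ge\|\mathbf a\|^2$. Each error thus lowers $\|\boldsymbol\theta-\mathbf w\|^2$ by at least $\rho^2$. This quantity starts at $\|\mathbf w\|^2=\rho^4/\mu^2$ and is never negative, so there are at most $\rho^2/\mu^2$ errors. ∎

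For any other non-negative initial vector $\boldsymbol\theta^0$, the same proof gives the bound $\|\boldsymbol\theta^0-\mathbf w\|^2/\rho^2$.

The derivation of (11) and (12) used only that $\theta_k\ge0$ and $w_k\ge|a_k|$ for all $k$. The next two proofs apply (12) to other targets that meet this condition.

### A.3 Proof of Theorem 2 for the stochastic learner

**Theorem 2.** *Let $A$ be as in Theorem 1, and let $M=\max_{\mathbf a\in A}\max_k|a_k|$. If all perturbations satisfy $|\epsilon_k|\le\Delta$, the stochastic learner with rule (3), started from $\mathbf 0$, makes at most $(\rho^2+2n\Delta M)/\mu^2$ errors.*

*Proof.* Put $c=\rho^2+2n\Delta M$ and $\mathbf w=(c/\mu)\,\mathbf u$. For $\mathbf a\in A$, we have $\langle\mathbf w,\mathbf a\rangle\ge c$ and $w_k\ge c\ge|a_k|$, so (12) applies. At an error, $\langle\boldsymbol\theta,\mathbf a\rangle\le-\langle\boldsymbol\epsilon,\mathbf a\rangle\le n\Delta M$. The squared distance to $\mathbf w$ therefore drops by at least $2c-2n\Delta M-\rho^2=c$. It starts at $c^2/\mu^2$, so there are at most $c/\mu^2$ errors. ∎

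### A.4 Proof of Theorem 3 for noisy data

List the corrupted data, with repetitions, as $\mathbf b_1,\dots,\mathbf b_m$. Define the radius $r$ and the noise term $D$ by

$$r=\rho\big(A\cup\{\mathbf b_1,\dots,\mathbf b_m\}\big),\qquad D=\Big(\sum_{i=1}^m\max\{0,\ \mu-\langle\mathbf u,\mathbf b_i\rangle\}^2\Big)^{1/2}. \tag{13}$$

Magri writes out his noise term only for the original Perceptron. Taken relative to $A\cup E$, as his reduction requires, it is $\big(\sum_i(\mu+|\langle\mathbf u,\mathbf b_i\rangle|)^2\big)^{1/2}$, which is at least $D$.

**Theorem 3.** *Let $A$ be as in Theorem 1. On any sequence from $A$ with $\mathbf b_1,\dots,\mathbf b_m$ inserted, the deterministic learner with rule (3), started from $\mathbf 0$, makes at most $(r+D)^2/\mu^2$ errors.*

*Proof.* Suppose the learner makes at least $T$ errors, the first $T$ of them on $\mathbf a^1,\dots,\mathbf a^T$. It suffices to show that $\mu\sqrt T\le r+D$. The members of $A$ are non-zero integer vectors, so $r\ge1$, and we may assume $\mu\sqrt T\ge1$.

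As is standard in online learning, scale the target with the number of errors: put $\mathbf w=r\sqrt T\,\mathbf u$. Then $w_k\ge r\ge|a^t_k|$ for all $k$ and $t$, so (12) applies. Summing it over the $T$ errors gives

$$0\le r^2T-2r\sqrt T\sum_{t=1}^T\langle\mathbf u,\mathbf a^t\rangle+r^2T, \tag{14}$$

that is, $\sum_t\langle\mathbf u,\mathbf a^t\rangle\le r\sqrt T$. Only corrupted data contribute terms smaller than $\mu$ to this sum. By the Cauchy–Schwarz inequality, their total shortfall is at most $D\sqrt T$. Hence $\mu T-D\sqrt T\le r\sqrt T$, as required. ∎

### A.5 The run (4) cannot be simulated with dummy data

This appendix justifies a claim made in Subsection 3.2. None of the proofs above depends on it.

Run the original Perceptron from $\mathbf 0$ on any sequence drawn from $\mathbf e_1$, $\mathbf e_2$, $\mathbf a'=(2,1)$, and $\mathbf a''=(-3,1)$. The second weight never decreases, so $\theta_2\ge0$. Only $\mathbf e_1$ and $\mathbf a'$ raise the first weight, and an error on either one then requires $\theta_1\le0$. Thus $\theta_1\le2$ throughout.

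An update arriving at $(2,2)$ through $\mathbf e_1$, $\mathbf e_2$, $\mathbf a'$, or $\mathbf a''$ would have to start from $(1,2)$, $(2,1)$, $(0,1)$, or $(5,1)$, respectively. In the first three cases the scalar product with the piece of data is $1$, so no update occurs. The fourth case contradicts $\theta_1\le2$. The original Perceptron therefore never reaches $(2,2)$, although the truncated learner does so after two errors.
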